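\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Exact recovery from multiple measurement vectors\\ with a corrupted sensing matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the multiple measurement vectors (MMV) problem when an adversary overwrites a fraction $\rho$ of the entries in every column of the $m\times n$ sensing matrix and in each of the $L$ measurement vectors. For $L=1$, exact recovery of $k$-sparse signals is known to be impossible once $\rho$ exceeds the order $1/k$. The main result is that further measurement vectors act as parity checks on the sensing matrix. Take $m=O(k\log n)$ random measurements and $\log k\lesssim L\le k$. An efficient algorithm then recovers a jointly $k$-sparse signal with random row directions and arbitrary row norms for $\rho$ up to the order $L/(k\log(ek/L))$. The recovery is exact, and stable under additional dense noise. The tolerated fraction is a constant when $L$ is proportional to $k$. With Gaussian measurements no decoder, efficient or not, is stable beyond this order.
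\end{abstract}

\section{Introduction}

Compressive sensing often has to recover several sparse vectors with a common support. This multiple measurement vectors (MMV) problem is written as
\begin{equation}
Y=\Phi X,
\end{equation}
where $\Phi\in\R^{m\times n}$ is the sensing matrix and $X\in\R^{n\times L}$ is $k$-sparse, meaning that at most $k$ of its rows are nonzero. It arises in neuromagnetic imaging \cite{Cotter} and in the modulated wideband converter \cite{Mishali}.

In such systems $\Phi$ is only a model of the hardware, and the decoder works with $\tilde\Phi=\Phi+E$ and $\tilde Y=Y+B$ \cite{Herman}. Ding, Chen and Gu \cite{Ding} analyzed orthogonal matching pursuit for MMV under these general perturbations. For $E$ and $B$ of small norm they proved support recovery, with a signal error proportional to the perturbation. They regard exact recovery of $X$ as out of reach. They also observe that the measurement vectors can average out one another's noise $B$. The error $E$ is the same for all of them and does not average out. This leaves a basic question: do more measurement vectors give any protection against a wrong sensing matrix? The gains established by later rank-aware theory \cite{Davies,Lee,Kim} assume that $\Phi$ is known.

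The question is studied here for gross errors. Every column of $E$ and $B$ may have $\rho m$ nonzero entries, of any size and in any position. If $E=0$, a constant $\rho$ can be corrected \cite{Candes,Li}. Errors in $\Phi$ are far more damaging, since for $\rho\ge1/k$ every equation may be wrong. For $L=1$, Chen, Caramanis and Mannor \cite{Chen} introduced this model and recovered the support of signals with comparable entries for $\rho\lesssim1/(\sqrt k\log n)$. Diakonikolas et al.\ \cite{Diak} proved that for $L=1$ and $\rho\ge3/k$ every decoder has worst-case relative error of order at least $\min\{1,\rho\sqrt k\}$, even with known support, no noise and unlimited $m$.

For $L>1$ and known support $S$, one could apply robust principal component analysis to the rank-$k$ matrix $[\Phi_S,Y]$. Its guarantees for adversarial errors again need $\rho=O(1/k)$ \cite{Hsu,Netrapalli}. The guarantee of \cite{CLMW} needs random error positions and low rank, whereas this matrix has nearly full rank when $L\ll k$. Linear redundancy is used to repair corrupted coordinates in mean estimation in \cite{Liu}, and practical estimators for multivariate regression with such errors are developed in \cite{Centofanti}. No efficient method appears to be known that recovers $X$ exactly for $\rho\gg1/k$.

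In this paper, exact and stable recovery is achieved for $\rho$ up to the order
\begin{equation}\label{thr}
\frac{L}{k\log(ek/L)} ,
\end{equation}
with the usual number of measurements. This order, including the logarithm, is shown to be optimal for stable recovery.

\subsection{Notations and Assumptions}

All matrices are real. A matrix $U$ has columns $u_j$ and rows $U(i)$, and $\supp(U)$ indexes its nonzero rows. The submatrix with columns in $\Lambda$ is $U_\Lambda$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$, and $\|U\|_2^{(k)}=\max_{|\Lambda|\le k}\|U_\Lambda\|_2$. The entrywise product is $\circ$. The letters $c,C$ denote positive absolute constants, which may differ between statements.

Throughout, $1\le L\le k\le n$ and $n\ge2$. The decoder receives
\begin{equation}\label{model}
\tilde\Phi=\Phi+E+E_0,\qquad \tilde Y=\Phi X+B+B_0,\qquad \nu\ge\|B_0-E_0X\|_\F .
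\end{equation}
The gross errors $E,B$ have at most $\rho m$ nonzero entries per column, and $E_0,B_0$ are dense perturbations. All four may depend on $\Phi$ and $X$. It is assumed that $\rho m$ is a positive integer, and $p=2\rho m$.

Let $\|v\|_{[q]}$ be the $\ell_2$ norm of the $q$ largest entries of $v$ in magnitude. Let $\|\cdot\|_*$ be the norm on $\R^m$ dual to $\|\cdot\|_{[p]}$ \cite{Argyriou}, and put $\tn{D}=(\sum_j\|d_j\|_*^2)^{1/2}$. One has $\|v\|_*\ge\|v\|_2$, with equality for $p$-sparse $v$, and zeroing entries does not increase $\|v\|_*$. Moreover,
\begin{equation}\label{mask}
\|z\circ v\|_*\le\|v\|_2\quad\text{if } z\in[0,1]^m,\ \textstyle\sum_i z_i\le p,
\end{equation}
because such a $z$ is a convex combination of $p$-sparse $0/1$ vectors.

\section{Background}

\subsection{Parity Checks and the Recovery Algorithm}

Suppose for the moment that $E_0=0$, and define
\[
\bar X=\begin{bmatrix}X\\ I_L\end{bmatrix},\qquad \Psi=[\Phi,\ B],\qquad \tilde\Psi=[\tilde\Phi,\ 0],\qquad \bar E=\tilde\Psi-\Psi=[E,\ -B].
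\]
Then $\tilde Y=\Psi\bar X+B_0$, so that
\[
\tilde\Psi(i)\bar X-\tilde Y(i)=\bar E(i)\bar X-B_0(i).
\]
If $X$ were known, these $L$ numbers would be a syndrome for the errors in row $i$, and $\ell_1$ decoding \cite{Candes} would apply. The difficulty is that the parity-check matrix is the unknown signal, and a good approximation of it can be a useless code. For example, moving each of $s$ orthonormal rows by $1/\sqrt s$ makes them sum to zero.

The algorithm proposed here is given in Table~\ref{alg}. It overcomes this difficulty by controlling the repaired sensing matrix in all directions in which the estimate could be wrong. It uses small absolute constants $\gamma,\beta$, together with $\delta=\gamma\sqrt\beta$ and $K=1040/\sqrt\beta$. The parameters $s,\lambda$ are explained in Section 2.2.

\begin{table}[t]
\caption{The Decode-and-Repair Algorithm}\label{alg}
\begin{center}
\begin{tabular}{l}
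\hline
{\bf Input:} $\tilde Y,\tilde\Phi,k,s,\lambda,\rho,\nu,T$;\\
{\bf Initial state:} zero the $\rho m$ largest entries, in magnitude, of every column of $\tilde\Phi$ and $\tilde Y$;\\
\hspace{6.3em}$X'=0$, \ $\eta=2(\|\tilde Y\|_\F+\nu)$;\\
{\bf Repeat} at most $T$ times, while $\gamma\eta>\nu$:\\
\hspace{1.5em}decode step: compute an error estimate $\hat E$ from (\ref{fi});\\
\hspace{1.5em}repair step: compute $\Theta,\Psi',\Phi'$ from (\ref{R1})--(\ref{R3});\\
\hspace{1.5em}update step: $V=$ Frobenius projection of $X'+\Phi'^\T(\Theta\tilde Y-\Psi'\bar X')$ onto $\mathcal C$;\\
\hspace{7em}$X'=V$ with all but its $k$ largest rows zeroed; \ $\eta=\eta/2$;\\
{\bf Output:} $\tilde X=X'$.\\
\hline
\end{tabular}
\end{center}
\end{table}

For the current estimate $X'$, let $\bar X'$ be $X'$ stacked on $I_L$. Put $\Lambda=\supp(X')$, $\bar\Lambda=\supp(\bar X')$, $a_j=\|\bar X'(j)\|_2$ and $A=\diag(a)$. Notice that $|\bar\Lambda|\le2k$.

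\emph{Decode step.} Let $e\in\R^{n+L}$ range over row vectors supported in $\bar\Lambda$. Let $P$ range over positive semidefinite matrices supported in $\Lambda\times\Lambda$ with $\tr P\le1$, and write $\|\psi\|_P=(\psi P\psi^\T)^{1/2}$. Define
\begin{equation}\label{fi}
f_i(e,P)=\frac{\|eA\|_1}{\sqrt s}+4\|(\tilde\Psi(i)-e)\bar X'-\tilde Y(i)\|_2+32\eta\|\tilde\Psi(i)-e\|_P .
\end{equation}
Start with weights $\mu_i=1$ and find a saddle point $(\hat E,P)$ of $\sum_i\mu_if_i(\hat E(i),P)$. It exists because $f_i$ is convex and coercive in $e$, and concave in $P$ on a compact set. Put $\tau_i=\|\tilde\Psi(i)-\hat E(i)\|_P$. If $\sum_i\mu_i\tau_i\le13\sqrt m$, return $\hat E$. Otherwise multiply each $\mu_i$ by $1-\tau_i/\max_{l:\mu_l>0}\tau_l$ and solve again. Each reweighting zeroes a weight, so there are at most $m$ of them. The reweighting rule is the filter of robust statistics \cite{Steinhardt,DK}.

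\emph{Repair step.} Find a diagonal $m\times m$ matrix $\Theta$ and an $m\times(n+L)$ matrix $Q$, both with entries in $[0,1]$, and a matrix $F$ that vanishes outside the columns $\bar\Lambda$. With $\Psi'=\Theta\tilde\Psi-F$, and $\Phi'$ its first $n$ columns, they must satisfy
\begin{gather}
\tr(I-\Theta)\le4\beta m,\qquad \textstyle\sum_iQ_{ij}\le p\ \ \text{for all } j,\qquad \|F_\Lambda\|_2^{(1)}\le2\delta/\sqrt\lambda,\label{R1}\\
\|(F-\Theta\hat E)A\|_\F\le K\eta,\qquad \tn{(F-Q\circ\hat E)A}\le K\eta,\label{R2}\\
\|\Phi'_\Lambda\|_2\le1+\delta,\qquad\|\Theta\tilde Y-\Psi'\bar X'\|_\F\le3\eta .\label{R3}
\end{gather}

\emph{Update step.} The compact convex set $\mathcal C$ consists of all $V\in\R^{n\times L}$ such that, for some $b\in[0,\infty)^n$,
\begin{equation}\label{C}
\begin{gathered}
\|V-X'\|_\F\le\eta,\qquad \textstyle\sum_j\|V(j)-X'(j)\|_2\le\sqrt{2k}\,\eta,\\
VV^\T\preceq\lambda\diag(b),\qquad \textstyle\sum_{j\le n}(\sqrt{b_j}-a_j)^2\le\eta^2 .
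\end{gathered}
\end{equation}

One iteration thus solves at most $m+3$ convex problems of polynomial size. As is customary for decoders of this kind, they are assumed to be solved exactly.

\subsection{The Restricted Isometry Property (RIP)}

The isometry constant $\delta_s(M)$ is the least $\delta'$ such that $|\|Mx\|_2^2-\|x\|_2^2|\le\delta'\|x\|_2^2$ for all $s$-sparse $x$. If $\delta_{2s}(M)\le1/5$, the usual splitting of $x$ into blocks of $s$ decreasing entries \cite[Ch.~6]{Foucart} gives
\[
\|x\|_{[s]}\le\tfrac32\|Mx\|_2+\frac{\|x\|_1}{4\sqrt s},\qquad \|x\|_2\le\|x\|_{[s]}+\frac{\|x\|_1}{\sqrt s}.
\]
Hence, for every $x$ and every $s$-sparse $e$,
\begin{equation}\label{nsp}
\frac{\|x+e\|_1-\|e\|_1}{\sqrt s}\ge\frac{\|x\|_1}{\sqrt s}-2\|x\|_{[s]}\ge\tfrac25\|x\|_2-4\|Mx\|_2 .
\end{equation}

Here the RIP is also asked of the signal. Let $U$ be $\bar X$ with its nonzero rows scaled to unit length. Call $X$ \emph{$(s,\lambda)$-diverse} if $\|U\|_2^2\le\lambda$ and the matrix whose columns are the nonzero rows of $U$ has $\delta_{2s}\le1/5$. This condition concerns only the directions of the rows. Since $\|U\|_2^2\le2k$ always holds, it is assumed that $1\le\lambda\le2k$.

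\section{Contributions}

\textbf{Theorem 1:}\quad Let $\Phi$ have independent $N(0,1/m)$ entries, or independent uniform entries $\pm1/\sqrt m$. Suppose that $s\ge1$ is an integer and
\begin{equation}\label{cond}
m\ge Ck\log n,\qquad \rho\le cs/k,\qquad \rho\log(e/\rho)\le c/\lambda .
\end{equation}
Then, with probability at least $1-e^{-cm/\lambda}$, the following holds for all $k$-sparse $(s,\lambda)$-diverse $X$ and all data (\ref{model}) with $\|E_0\|_2^{(k)}\le c/\sqrt\lambda$. The algorithm of Table~\ref{alg} returns a $k$-sparse $\tilde X$ with
\begin{equation}\label{err}
\|\tilde X-X\|_\F\le2^{2-T}\|X\|_\F+C\nu .
\end{equation}

\textit{Remark 1:} The gross errors do not appear in (\ref{err}). Without dense perturbations one takes $\nu=0$, and recovery is exact in the sense that the iterates converge to $X$ geometrically. With dense perturbations of relative sizes $\varepsilon$ and $\varepsilon_b$, the limiting relative error is $O(\varepsilon+\varepsilon_b)$, as in \cite{Ding}. If $X$ has $k$ nonzero rows, all with norm above the right side of (\ref{err}), then $\supp(\tilde X)=\supp(X)$.

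\textit{Remark 2:} Some diversity is necessary. If all rows of $X$ are parallel, the problem reduces to $L=1$ and the lower bound of \cite{Diak} applies. Random directions are diverse, which gives the following corollary.

\medskip
\textbf{Corollary 1:}\quad Let $\Phi$ be as in Theorem 1, with $m\ge Ck\log n$ and $C\log(2k)\le L\le k$. Let the nonzero rows of $X$ have independent uniformly random directions and arbitrary norms. If
\begin{equation}\label{cor}
\rho\log(e/\rho)\le cL/k,
\end{equation}
then, for suitable $s,\lambda$ and with probability at least $1-2e^{-cL}$, the bound (\ref{err}) holds for all data (\ref{model}) with $\|E_0\|_2^{(k)}\le c\sqrt{L/k}$.

\medskip
\textit{Remark 3:} For $L\gg\sqrt k\log k$, recovery is exact at error rates $\rho\gg1/\sqrt k$. At these rates a single measurement vector permits no worst-case error of smaller order than that of the zero estimate \cite{Diak}. For $L$ proportional to $k$, a constant fraction of every column may be wrong.

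\medskip
The next theorem shows that (\ref{cor}) is optimal. Call a decoder $(\tilde Y,\tilde\Phi,\nu)\mapsto\tilde X$ \emph{$\kappa$-stable at $(\Phi,X)$} if $\|\tilde X-X\|_\F\le\kappa\nu$ for all data (\ref{model}) with $\nu>0$, $B=0$ and $E_0=0$.

\medskip
\textbf{Theorem 2:}\quad Let $L\ge2$, $\rho\le1/4$ and $\rho m\ge6\log(8k)$. Let $\Phi$ have independent $N(0,1/m)$ entries. Independently, let $X$ have standard Gaussian entries on a known set of $k$ rows. If a decoder is $\kappa$-stable on a set of pairs $(\Phi,X)$ of probability at least $1/2$, then
\begin{equation}\label{lower}
\kappa^2\ge c\,\rho k\,\min\{1,\ \log(1/\rho)/L\}.
\end{equation}

For bounded $\kappa$, (\ref{lower}) forces $\rho=O(1/k)$ or $\rho\log(1/\rho)=O(L/k)$. Together with Corollary 1, this determines the threshold.

\medskip
\textbf{Corollary 2:}\quad In the Gaussian model of Theorem 2, let $m\ge Ck\log n$ and $C\log(2k)\le L\le k$, and fix $\kappa\ge C$. The largest $\rho$ at which some decoder is $\kappa$-stable with probability at least $1/2$ equals (\ref{thr}), up to factors depending only on $\kappa$. The algorithm of Table~\ref{alg} attains this order.

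\section{Proofs}

\subsection{Some Lemmas}

The first lemma says that column-sparse errors in the sensing matrix cannot imitate a change of the signal. It is a real, quantitative relative of the product expansion of random tensor codes \cite{Kalachev}. A union bound over signals would cost $kL\log n$. The proof pays only $k\log n$ by revealing the worst signal one singular direction at a time. Bounding the bias of a selection by its information content follows Russo and Zou \cite{Russo}.

\medskip
\textbf{Lemma 1:}\quad Let $G$ be an $m\times n$ standard Gaussian matrix, $p\le m$ and $0<\xi_0<1/10$. Then
\[
\Ex\sup\,\langle GZ,DW\rangle\le C\Big(\sqrt{k\log(n/\xi_0)}+\sqrt{\lambda p\log(em/p)}+\xi_0\sqrt m\Big).
\]
The supremum is over $k$-sparse $Z\in\R^{n\times L}$, $D\in\R^{m\times2k}$ and $W\in\R^{2k\times L}$ with
\[
\|Z\|_\F\le1,\qquad \|W\|_2\le\sqrt\lambda,\qquad \|DW\|_\F\le1,\qquad \tn D\le1 .
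\]

\begin{proof}
Write $Z=\sum_{t=1}^L\sigma_tu_tv_t^\T$ with $\sigma_1\ge\dots\ge\sigma_L\ge0$, where the orthonormal $u_t$ are supported in a set $S$ of size $k$. With $\omega_t=Wv_t$,
\[
\langle GZ,DW\rangle=\sum_t\sigma_t\langle Gu_t,D\omega_t\rangle,\qquad \|\omega_t\|_2\le\sqrt\lambda,\qquad\sum_t\|D\omega_t\|_2^2\le1 .
\]

\emph{Discretization.} Let $\xi=\xi_0/n^3$ and round each $\sigma_t$ down to a multiple of $\xi$. Round $u_t$ and $\omega_t$ to $\xi$-nets of the unit sphere of $\R^S$ and of the ball of radius $\sqrt\lambda$. The rounded pair $\pi_t$ lies in an alphabet of size $e^h$, where $h\le Ck\log(n/\xi_0)$.

Apply Gram--Schmidt to the rounded $u_t$. Their mutual inner products are at most $2\xi$ in magnitude, so each result is within $9\sqrt L\xi$ of the original vector. Keep the names $\sigma_t,u_t,\omega_t$ for the new quantities. Now $u_t$ and $\omega_t$ depend only on $\pi_{\le t}=(\pi_1,\dots,\pi_t)$. Since $\|D\|_2\le\tn D\le1$, one still has $\sum_t\|D\omega_t\|_2^2\le4$. The sum has changed by at most $Cn^2\xi\|G\|_2$, whose mean is at most $C\xi_0\sqrt m$.

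Fix $S$ and $\sigma$. Let $\mathcal S(G)$ be the maximum of the sum over the paths $\pi$ that arise in this way, and over $D$ with $\tn D\le1$ and $\sum_t\|D\omega_t\|_2^2\le4$. This is a $2$-Lipschitz function of $G$. There are at most $\exp(Ck\log(n/\xi_0))$ pairs $(S,\sigma)$. By Gaussian concentration it therefore suffices to bound $\Ex\mathcal S$.

\emph{Coupling.} Let $\pi$ be the maximizing path and $g_t=Gu_t$. Along any \emph{fixed} path, the vectors $Gu_t$ are independent standard Gaussians. So for each prefix $x$ and each measurable set $\mathcal A$, the probability that $\pi_{\le t}=x$ and $g_{\le t}\in\mathcal A$ is at most the Gaussian measure of $\mathcal A$. Thus $(\pi_{\le t},g_{\le t})$ has density at most $e^{th}$ with respect to the product of the uniform and Gaussian laws. Its relative entropy is then at most $th$.

Let $h_t$ be the expected relative entropy, with respect to $N(0,I_m)$, of the law of $g_t$ given $(\pi_{\le t},g_{<t})$. The chain rule gives $h_1+\dots+h_t\le th$ for every $t$. As $\sigma_t$ is nonincreasing, summation by parts yields
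\[
\sum_t\sigma_t^2h_t\le h\sum_t\sigma_t^2\le h .
\]
Talagrand's inequality \cite{Talagrand} states that any law on $\R^m$ can be coupled with $N(0,I_m)$ at mean squared distance at most twice its relative entropy. Apply it to each conditional law, using fresh randomness. This gives vectors $g_t'$ that are standard Gaussian given $(\pi_{\le t},g_{<t},g'_{<t})$, with $\Ex\|g_t-g_t'\|_2^2\le2h_t$. Put $\zeta_j=\sum_t\sigma_t\omega_t(j)g_t'$. By Cauchy--Schwarz and duality,
\begin{equation}\label{split}
\mathcal S\le2\Big(\sum_t\sigma_t^2\|g_t-g'_t\|_2^2\Big)^{1/2}+\Big(\sum_j\|\zeta_j\|_{[p]}^2\Big)^{1/2}.
\end{equation}
The first term has mean at most $2\sqrt{2h}$.

\emph{The martingale term.} Let $r=2\log(em/p)\ge2$. By H\"older's inequality, the Laplacian of $\|x\|_r^2$ on $\R^m$ is at most
\[
2(r-1)\|x\|_r^{2-r}\sum_i|x_i|^{r-2}\le2rm^{2/r}.
\]
Integrating along the heat flow gives $\Ex\|x+\alpha g\|_r^2\le\|x\|_r^2+rm^{2/r}\alpha^2$ for standard Gaussian $g$. Apply this conditionally to the successive terms of $\zeta_j$, and use $\|x\|_{[p]}^2\le p^{1-2/r}\|x\|_r^2$. This gives
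\[
\Ex\sum_j\|\zeta_j\|_{[p]}^2\le rp\,(m/p)^{2/r}\sum_t\sigma_t^2\,\Ex\|\omega_t\|_2^2\le erp\lambda ,
\]
which bounds the second term of (\ref{split}).
\end{proof}

Let $\mathcal K$ be the convex hull of the $k$-sparse $n\times L$ matrices of Frobenius norm at most $1$.

\medskip
\textbf{Lemma 2:}\quad For each $\gamma\in(0,1/10)$ there are $\beta\in(0,1/10)$ and $c,C>0$ with the following property. Put $\delta=\gamma\sqrt\beta$ and assume (\ref{cond}). With probability at least $1-e^{-cm/\lambda}$, the matrix $\Phi$ satisfies (P1)--(P4), and so does every $\Phi+E_0$ with $\|E_0\|_2^{(k)}\le c/\sqrt\lambda$.
\begin{enumerate}
\item[(P1)] $\delta_{2k}(\Phi)\le\delta$.
\item[(P2)] $\|\Phi x\|_{[\lceil4\beta m\rceil]}\le\gamma\|x\|_2$ for all $k$-sparse $x$.
\item[(P3)] $\|\phi_j\|_{[p]}\le\delta/\sqrt\lambda$ for all $j$.
\item[(P4)] $|\langle\Phi Z,DW\rangle|\le\delta(\|DW\|_\F+\tn D)$ for $Z\in\mathcal K$, $D\in\R^{m\times2k}$ and $\|W\|_2\le\sqrt\lambda$.
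\end{enumerate}

\begin{proof}
For small $c$, the triangle inequality reduces the claim to the same properties of $\Phi$ with $\gamma/2,\delta/2$ in place of $\gamma,\delta$. Property (P1) is standard and fails with probability at most $2e^{-c_1m}$ \cite[Ch.~9]{Foucart}.

The other three are bounds on $\sup_{M\in\mathcal T}\langle\Phi,M\rangle$ for symmetric subsets $\mathcal T$ of the Frobenius unit ball. By Talagrand's comparison theorem \cite[Sec.~8.6]{Vershynin}, with probability at least $1-2e^{-u^2}$ this supremum is at most
\[
\frac{C_1}{\sqrt m}\Big(\Ex\sup_{M\in\mathcal T}\langle G,M\rangle+u\Big).
\]
Take $u^2=c_2m/\lambda$ with $c_2$ small.

For (P2) and (P3), $\mathcal T$ consists of the products $yx^\T$ of a $q$-sparse and a $k'$-sparse unit vector. Here $(q,k')$ is $(\lceil4\beta m\rceil,k)$ or $(p,1)$. By Chevet's inequality \cite[Sec.~8.7]{Vershynin}, the expectation is $O(\sqrt{q\log(em/q)}+\sqrt{k'\log n})$. Choosing $\beta$ small gives (P2). Property (P3) follows from $p\log(em/p)\le2cm/\lambda$ and $\log n\le2m/(C\lambda)$.

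For (P4), let $\mathcal T$ consist of the matrices $DWZ^\T$ in Lemma 1, and let $\xi_0$ be a small multiple of $\delta$. Under (\ref{cond}) the supremum is at most $\delta/2$. Homogeneity in $D$ and convexity in $Z$ finish the proof.
\end{proof}

By convexity, (P1) and (P2) imply, for $Z,Z'\in\mathcal K$ and any $\Theta$ as in (\ref{R1}),
\begin{equation}\label{conseq}
|\langle\Phi Z,\Phi Z'\rangle-\langle Z,Z'\rangle|\le\delta,\qquad\|(I-\Theta)\Phi Z\|_\F\le\gamma .
\end{equation}

Call $V\in\R^{n\times L}$ \emph{$t$-flat} if $V=\diag(v)W$ with $\|W\|_2\le\sqrt\lambda$ and $\sum_j(v_j-\|X(j)\|_2)^2\le t^2$. Both $X$ and $0$ are $0$-flat, and zeroing rows preserves flatness.

The next three lemmas analyze one iteration under these standing assumptions.
\begin{itemize}
\item $\Phi$ satisfies (P1)--(P4), $X$ is $k$-sparse and $(s,\lambda)$-diverse, and $4\rho k\le\beta s$.
\item $E_0=0$ and $\|B_0\|_\F<\gamma\eta$. The columns of $\bar E$ are $p$-sparse, and those of $E$ have norm at most $2\delta/\sqrt\lambda$.
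\item $X'$ is $k$-sparse and $4\eta$-flat, and $\|X'-X\|_\F\le\eta$.
\end{itemize}
The constants in $O(\cdot)$ do not depend on $\gamma,\beta,\delta$. Matrices with $n$ rows are padded with $L$ zero rows where needed.

\medskip
\textbf{Lemma 3:}\quad There is a diagonal $0/1$ matrix $\Theta_0$ with $\tr(I-\Theta_0)\le4\beta m$ such that the output of the decode step satisfies $\|\Theta_0(\hat E-\bar E)A\|_\F\le K\eta$.

\begin{proof}
Call row $i$ good if $\bar E(i)$ has at most $s$ nonzero entries in $\bar\Lambda$. At most $2kp/s\le\beta m$ rows are not good.

Let $J$ be the diagonal $0/1$ matrix that selects $\Lambda\setminus\supp(X)$, and put $U^+=[U,J]$. The rows of $U^+$ indexed by $\bar\Lambda$ have isometry constant $\delta_{2s}\le1/5$, since the added unit rows are orthogonal to all others. The matrix $M=[\bar X',0]-AU^+$ has its nonzero rows in $\Lambda$. Also $\|M(j)\|_2\le2\|X'(j)-X(j)\|_2$ for $j\in\Lambda$, so $\|M\|_\F\le2\eta$.

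Consider any pass of the step, and write
\[
\psi_i=\tilde\Psi(i)-\hat E(i),\qquad x_i=(\hat E(i)-\bar E(i))A,\qquad r_i=\|\Psi(i)\bar X'-\tilde Y(i)\|_2 .
\]
Since $x_iU^+=(\Psi(i)-\psi_i)([\bar X',0]-M)$,
\[
\|x_iU^+\|_2\le\|\psi_i\bar X'-\tilde Y(i)\|_2+r_i+\|\psi_iM\|_2+\|\Psi(i)M\|_2 .
\]
If $\mu_i>0$, then $\hat E(i)$ minimizes $f_i(\cdot,P)$. For such a good row, compare it with the restriction of $\bar E(i)$ to $\bar\Lambda$. By (\ref{nsp}) and the last display,
\begin{equation}\label{row}
\tfrac25\|x_i\|_2+32\eta\tau_i\le4\|\psi_iM\|_2+4\|\Psi(i)M\|_2+8r_i+32\eta\|\Psi(i)\|_P .
\end{equation}

Put $\tau=\sum_i\mu_i\tau_i$. Since $MM^\T/(4\eta^2)$ is a competitor of the maximizer $P$, one has $\sum_i\mu_i\|\psi_iM\|_2\le2\eta\tau$. By (P1) and Cauchy--Schwarz,
\[
\sum_i\|\Psi(i)M\|_2\le4\sqrt m\,\eta,\qquad\sum_ir_i\le3\sqrt m\,\eta,\qquad\sum_i\|\Psi(i)\|_P\le2\sqrt m .
\]
Summing (\ref{row}) with the weights therefore gives
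\begin{equation}\label{sum}
\tfrac25\sum_{\rm good}\mu_i\|x_i\|_2+32\eta\sum_{\rm good}\mu_i\tau_i\le8\eta\tau+104\sqrt m\,\eta .
\end{equation}

If $\tau>13\sqrt m$, then (\ref{sum}) shows that $\sum_{\rm good}\mu_i\tau_i<\tau/2$. Each reweighting thus removes less weight from the good rows than from the others. The good rows lose at most $\beta m$ in total, and at most $2\beta m$ of them end with $\mu_i<1/2$.

In the last pass $\tau\le13\sqrt m$. By (\ref{sum}), $\sum\|x_i\|_2\le1040\sqrt m\,\eta$ over the good rows with $\mu_i\ge1/2$. Discard those with $\|x_i\|_2>1040\eta/(\beta\sqrt m)$, of which there are at most $\beta m$, and let $\Theta_0$ select the rest. On these rows $\sum\|x_i\|_2^2\le1040^2\eta^2/\beta=K^2\eta^2$.
\end{proof}

\textbf{Lemma 4:}\quad The repair step is feasible. For any solution put $D=\Psi'-\Theta\Psi=\Theta\bar E-F$. Then:
\begin{enumerate}
\item[(a)] $|\langle\Phi Z,D\bar X\rangle|=O(\gamma\eta)$ for all $Z\in\mathcal K$.
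\item[(b)] If $H\in5\eta\mathcal K$ is a difference of two $4\eta$-flat matrices, then $\|\Phi'H-\Phi H\|_\F=O(\sqrt\gamma\,\eta)$.
\end{enumerate}

\begin{proof}
For feasibility take $\Theta=\Theta_0$. Let $F$ be $\Theta_0\bar E$ restricted to the columns $\bar\Lambda$, and let $Q$ indicate the nonzero entries of $F$. Then (\ref{R1}) is clear, and (\ref{R2}) follows from Lemma 3 and (\ref{mask}). Since $\Psi'=\Theta_0\Psi$ on $\bar\Lambda$, (P1) gives (\ref{R3}).

Now take any solution. The first $n$ columns of $D$ have norm at most $4\delta/\sqrt\lambda$. Entry by entry,
\[
D=\begin{cases}\Theta(\bar E-\hat E)-(F-\Theta\hat E)&\text{where }\bar E\ne0,\\ -(F-Q\circ\hat E)-Q\circ(\hat E-\bar E)&\text{where }\bar E=0.\end{cases}
\]
The first part has $p$-sparse columns. So Lemma 3, (\ref{R2}) and (\ref{mask}) give
\begin{equation}\label{Dnorm}
\tn{\Theta_0DA}\le4K\eta .
\end{equation}

Both $\bar X$ and every padded $4\eta$-flat matrix have the form $\diag(v)W$, with $\|W\|_2\le\sqrt\lambda$, $\|v-a\|_2\le5\eta$, and $v_j=a_j$ for $j>n$. For these,
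\[
\|D\diag(v-a)W\|_\F\le\frac{4\delta}{\sqrt\lambda}\cdot5\eta\cdot\sqrt\lambda=20\delta\eta .
\]
Let $N$ be $\bar X$ or a difference of two $4\eta$-flat matrices. It follows that
\begin{equation}\label{approx}
\|DN-DAW\|_\F\le40\delta\eta\quad\text{for some $W$ with }\|W\|_2\le2\sqrt\lambda .
\end{equation}
Split $DAW=(I-\Theta_0)DAW+\Theta_0DAW$. Apply (\ref{conseq}) to the first part. Apply (P4) and (\ref{Dnorm}) to the second, noting that $DA$ has at most $2k$ nonzero columns. Since $\delta K=1040\gamma$, the result is
\begin{equation}\label{orth}
|\langle\Phi Z,DN\rangle|=O(\gamma)\,(\|DN\|_\F+\eta)\qquad(Z\in\mathcal K).
\end{equation}

The residual $R=\Theta\tilde Y-\Psi'\bar X'$ satisfies
\begin{equation}\label{res}
R=-D\bar X-\Phi'(X'-X)+\Theta B_0,\qquad\|R\|_\F\le3\eta .
\end{equation}

For (b), write $H=H_1+H_2$, where $H_1$ keeps the rows in $\Lambda$ and $H_2$ the others. Each is a difference of $4\eta$-flat matrices. For $H_2$, the matrix $W$ in (\ref{approx}) can be taken to vanish on $\bar\Lambda$. Then $AW=0$, so $\|DH_2\|_\F\le40\delta\eta$.

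The matrix $H_1$ is $k$-sparse with $\|H_1\|_\F\le5\eta$, and $\|DH_1\|_\F=O(\eta)$ by (\ref{R3}) and (P1). By (\ref{R3}) and (\ref{conseq}),
\[
\|\Phi H_1+DH_1\|_\F=\|\Phi'H_1+(I-\Theta)\Phi H_1\|_\F\le\|H_1\|_\F+O(\gamma\eta).
\]
Square this inequality. Bound $\|\Phi H_1\|_\F^2$ from below by (P1), and the cross term by (\ref{orth}). What remains is $\|DH_1\|_\F^2=O(\gamma\eta^2)$. Since $\Phi'H-\Phi H=DH-(I-\Theta)\Phi H$, part (b) follows from (\ref{conseq}).

Part (b) applies to $H=X'-X$, so (\ref{res}) gives $\|D\bar X\|_\F=O(\eta)$. Then (\ref{orth}) gives (a).
\end{proof}

\textbf{Lemma 5:}\quad If $\gamma$ is a sufficiently small absolute constant, the update step produces a $k$-sparse, $2\eta$-flat matrix within Frobenius distance $\eta/2$ of $X$.

\begin{proof}
Taking $b_j=\|X(j)\|_2^2$ in (\ref{C}) shows that $X\in\mathcal C$. Every member of $\mathcal C$ is $2\eta$-flat, with $v_j=\sqrt{b_j}$.

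Put $H=X'-X$ and $H^+=V-X$. Each has Frobenius norm at most $2\eta$, and its row norms sum to at most $2\sqrt{2k}\,\eta$. Splitting into blocks of $k$ decreasing rows shows that both lie in $5\eta\mathcal K$.

Since $V$ is the projection of $X'+\Phi'^\T R$ onto a convex set containing $X$,
\begin{align*}
\|H^+\|_\F^2&\le\langle H^+,H\rangle+\langle\Phi'H^+,R\rangle\\
&=\langle H^+,H\rangle-\langle\Phi H^+,\Phi H\rangle-\langle\Phi H^+,D\bar X\rangle+O(\sqrt\gamma\,\eta^2)\\
&=O(\sqrt\gamma\,\eta^2).
\end{align*}
The second line uses Lemma 4(b), (\ref{res}) and $\|B_0\|_\F<\gamma\eta$. The third uses (\ref{conseq}) and Lemma 4(a). For small $\gamma$ this gives $\|H^+\|_\F\le\eta/4$. Keeping the $k$ largest rows preserves flatness. It at most doubles the distance to the $k$-sparse matrix $X$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Fix $\gamma$ by Lemma 5, and then $\beta,c,C$ by Lemma 2, with $c\le\beta/4$. Work on the event of Lemma 2. Replacing $\Phi$ by $\Phi+E_0$ and $B_0$ by $B_0-E_0X$ leaves the data unchanged. So one may assume (P1)--(P4), $E_0=0$ and $\|B_0\|_\F\le\nu$.

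Consider the initial trimming of one column. Let $y$ be its value without gross errors, $\Omega$ its corrupted positions, and $\Omega'$ its zeroed positions. Then $|\Omega\setminus\Omega'|\le|\Omega'\setminus\Omega|$. Each surviving corrupted entry is no larger in magnitude than any entry of $y$ in $\Omega'\setminus\Omega$. Hence the trimmed column has norm at most $\|y\|_2$, and it differs from $y$ by a $p$-sparse vector of norm at most $2\|y\|_{[p]}$. By (P3), the errors after trimming meet the standing assumptions.

Applied to $\tilde Y$, the same observations together with (P1), (P2) and $p\le4\beta m$ give
\[
\tfrac12\|X\|_\F-\nu\le\|\tilde Y\|_\F\le2\|X\|_\F+\nu .
\]
The initial $\eta$ thus lies between $\|X\|_\F$ and $4(\|X\|_\F+\nu)$.

Initially $X'=0$ is $k$-sparse, $4\eta$-flat and within $\eta$ of $X$. By Lemma 5, these three properties persist each time $\eta$ is halved. At termination either $\eta\le\nu/\gamma$ or $\eta\le2^{2-T}(\|X\|_\F+\nu)$, which proves (\ref{err}).
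\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
Let $c_0$ be the constant $c$ of Theorem 1, and take $s=\lceil\rho k/c_0\rceil$. By (\ref{cor}) and $L\ge C\log(2k)$, the ratio $s\log(ek/s)/L$ is below any prescribed constant.

Realize the directions as the normalized rows of a $k\times L$ matrix $G$ with independent $N(0,1/L)$ entries. Standard Gaussian singular value bounds and a union bound \cite[Ch.~9]{Foucart} give the following with probability at least $1-e^{-cL}$: $\|G\|_2\le3\sqrt{k/L}$, $\delta_{2s}(G^\T)\le1/50$, and every $2s\times2s$ submatrix of $G$ has norm at most $1/50$.

In particular, all squared row norms are within $1/50$ of $1$. So the Gram matrix of any $2s$ nonzero rows of $U$ is within $1/5$ of the identity, and $\|U\|_2^2\le\lambda:=11k/L$. Theorem 1 now applies.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $x$ be uniform on the unit sphere of $\R^L$. Define $\theta$ by $\Pr(x_1>\theta)=\rho/2$, and put $\alpha=\Ex[x_1\mathbf 1\{x_1>\theta\}]\ge\theta\rho/2$. Write $x=g/\|g\|_2$ with $g$ standard Gaussian, and choose $y$ with $\Pr(g_1>y)=\rho$. With probability at least $\rho/2$, both $g_1>y$ and $\sum_{l>1}g_l^2\le2L$ hold. Therefore
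\begin{equation}\label{theta}
\theta^2\ge\frac{y^2}{y^2+2L}\ge c\min\{1,\ \log(1/\rho)/L\}.
\end{equation}

Let $S$ be the support, and fix an $n\times L$ matrix $H$ with orthonormal columns and support in $S$. The rows $r_i=\Phi(i)H$ are independent $N(0,I_L/m)$ vectors. Define $D$ to be zero outside the columns $S$, and
\[
D_{ij}=\frac{\|r_i\|_2}{k\alpha\|X(j)\|_2}\,\mathbf 1\{\langle r_i,U(j)\rangle>\theta\|r_i\|_2\},\qquad j\in S .
\]
Given $r_i$, the vector $D(i)X$ is a sum of $k$ independent terms. Its mean is $r_i$, and its total variance is at most $\|r_i\|_2^2\,\rho/(2k\alpha^2)$. Hence $\Ex\|\Phi H-DX\|_\F^2\le2L/(k\rho\theta^2)$. With probability at least $3/4$,
\begin{equation}\label{mimic}
\|\Phi H-DX\|_\F<\chi:=\sqrt{8L/(k\rho\theta^2)} .
\end{equation}
The number of nonzero entries in each column $j\in S$ of $D$ is binomial with parameters $m$ and $\rho/2$. All columns are therefore $\rho m$-sparse, except with probability $ke^{-\rho m/6}\le1/8$.

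So there is a set of pairs $(\Phi,X)$ of positive measure on which the decoder is $\kappa$-stable and (\ref{mimic}) holds for some $D$ with $\rho m$-sparse columns. The inequality is strict, so $D$ may be taken rational. One fixed $D$ then serves on a set $\mathcal G$ of positive Lebesgue measure.

By continuity of translation in measure, for small $t>0$ there is $(\Phi,X)\in\mathcal G$ such that $(\Phi,X+tH)$ and $(\Phi+tD,X)$ also belong to $\mathcal G$. Give the decoder
\[
\tilde\Phi=\Phi,\qquad\tilde Y=\Phi(X+tH),\qquad\nu=t\chi .
\]
These data arise from $(\Phi,X+tH)$ with no errors. They also arise from $(\Phi+tD,X)$ with $E=-tD$ and $B_0=t(\Phi H-DX)$. The output is within $\kappa\nu$ of both signals, so $t\sqrt L\le2\kappa t\chi$. Thus $\kappa^2\ge k\rho\theta^2/32$, and (\ref{theta}) gives (\ref{lower}).
\end{proof}

\section{Conclusion}

Multiple measurement vectors do protect against errors in the sensing matrix, although those errors are common to all of them. For $\log k\lesssim L\le k$ and random row directions, the fraction of gross errors per column that can be corrected stably is of order $L/(k\log(ek/L))$. It is reached by convex programming from $O(k\log n)$ measurements, whatever the row norms, and recovery is exact when there is no dense noise. The constants obtained here are large, and the algorithm is much slower than matching pursuit. Whether a greedy method reaches the same threshold remains open.

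\end{document}
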